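# Generalized Quasi-vector Equilibrium Problems with Discontinuous Domination Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yang and Yu proved the solvability of generalized quasi-vector equilibrium problems with a continuous cone-quasiconvex objective on compact convex sets in locally convex spaces. They required both the cone map $C$ and the complement $W$ of its interior to be upper semi-continuous, and $\operatorname{int}C$ to have a continuous selection. Keeping their assumptions on the objective and the constraints, we show that the selection is unnecessary and that, at each point, any one of three properties suffices: $W$ is closed, $C$ is closed, or the nearby cones are nested. For finite-dimensional sets, a single weaker condition suffices. Examples show that the hypothesis cannot be omitted at even one point, and cannot be replaced by the existence of a common interior point and a common half-space.

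**Mathematics Subject Classifications.** 90C47, 90C33, 47H10

**Key words:** existence, generalized quasi-vector equilibrium, star-shaped set, variable domination structure

## 1. Introduction and Preliminaries

The generalized quasi-vector equilibrium problem (GQEP) is to find $\bar y\in Q(\bar y)$ and $\bar z\in V(\bar y)$ such that
$$f(\bar y,\bar z,\bar y)-f(\bar y,\bar z,v)\notin \operatorname{int}C(g(\bar y)),\qquad \forall v\in Q(\bar y).$$
Here $f$ and $g$ take values in a space $X$, and $C$ assigns an ordering cone to each point of $X$. Chen, Yang and Yu [4, Theorem 3.2] obtained a solution by minimizing a nonlinear scalarization of $f$ and applying a fixed point theorem. To make the scalarization continuous, they assumed that $C$ and $W=X\setminus\operatorname{int}C$ are both upper semi-continuous and that $\operatorname{int}C$ has a continuous selection. Qu and Cheng [17] extended the method to set-valued objectives. Farajzadeh, Lee and Plubtieng [8] studied the scalarization in general topological vector spaces and relaxed the upper semi-continuity assumptions.

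A second approach, going back to [3] (see also [1]), relies on the closedness of $W$. This property makes strict improvement an open condition, as it is in [5, 18]. A third approach uses linear scalarization when all the cones lie in one half-space, as in [14]. It needs no continuity of $C$, but a positive linear functional need not preserve cone-quasiconvexity. Discontinuity of other data is treated in [13], for a fixed cone.

In this paper we solve (GQEP) for cone-quasiconvex objectives without assuming that $W$ is closed. The main result, Theorem 3.3, keeps the compactness, convexity and continuity assumptions of [4] on the other data. At each point it asks only that $W$ be closed, or that $C$ be closed, or that the nearby cones be nested. The case in which $W$ is closed everywhere is essentially known. To our knowledge, the other two cases and the pointwise combination are new. Under this hypothesis the solution set need not be closed, and the scalarized problem of [4] may have no solution. We therefore enlarge the set of strict improvements to an open set that is only star-shaped, and combine a category argument with a fixed point argument.

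All vector spaces are real. Throughout, $E$ and $Z$ are locally convex Hausdorff spaces, $X$ is an arbitrary Hausdorff topological vector space, and $Y\subset E$ is nonempty, compact and convex. A *solid cone* is a closed convex cone $K\ne X$ with nonempty interior. It satisfies
$$K+\operatorname{int}K\subset\operatorname{int}K,\qquad (-K)\cap\operatorname{int}K=\varnothing .$$
A *cone map* on a topological space $T$ is a map $K:T\to2^X$ whose values are solid cones. We write $W_K(p)=X\setminus\operatorname{int}K(p)$.

DEFINITION 1.1. Let $G$ be a set-valued map from $T$ to a topological space, and let $\overline G$ be the map whose graph is the closure of the graph of $G$.

(i) $G$ is *closed at* $p$ if $\overline G(p)=G(p)$.

(ii) $G$ is *open at* $p$ if $\{p\}\times G(p)$ lies in the interior of the graph of $G$.

(iii) $G$ is *upper* (respectively, *lower*) *semi-continuous* if $\{p:G(p)\subset O\}$ (respectively, $\{p:G(p)\cap O\neq\varnothing\}$) is open for every open set $O$. It is *continuous* if it is both.

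An upper semi-continuous map with closed values in a regular space has a closed graph. A map with a closed graph and values in a compact space is upper semi-continuous.

DEFINITION 1.2. A cone map $K$ is *nested at* $p$ if $p$ has a neighborhood on which any two values of $K$ are comparable by inclusion.

DEFINITION 1.3 [15]. Let $K$ be a solid cone. A map $h:Y\to X$ is *$K$-quasiconvex* if $\{v\in Y:x-h(v)\in K\}$ is convex for every $x\in X$.

Section 2 develops the properties of cone maps that replace continuity of the scalarization. Section 3 contains the existence theorems, the examples, and an application to vector variational inequalities.

## 2. Nonlinear Scalarization and Discontinuous Cone Maps

The rigidity of upper semi-continuous cone-valued maps is known (see [6]). We first record what it means for the hypothesis of [4].

PROPOSITION 2.1. *If $C$ is a cone map on $X$ and both $C$ and $W_C$ are upper semi-continuous, then $C$ is constant.*

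*Proof.* Fix $x_0\in X$ and $e\in\operatorname{int}C(x_0)$. The open sets $-e+\operatorname{int}C(x_0)$ and $X\setminus(e+C(x_0))$ contain $C(x_0)$ and $W_C(x_0)$, respectively. Hence, for $x$ near $x_0$,
$$e+C(x)\subset C(x_0),\qquad e+C(x_0)\subset C(x).$$
Multiplying by $\varepsilon>0$ and letting $\varepsilon\to0$ gives $C(x)=C(x_0)$. Since $X$ is connected, $C$ is constant. ∎

For a solid cone $K$ and $e\in\operatorname{int}K$, the Gerstewitz function [10] is
$$\xi_e(x)=\min\{s\in\mathbb R:se-x\in K\}.$$
The set on the right is closed, and together with any number it contains all larger ones. It is nonempty because $e\in\operatorname{int}K$, and bounded below because $-e\notin K$. Thus $\xi_e$ is well defined, and
$$se-x\in K\iff s\ge\xi_e(x).\tag{1}$$

LEMMA 2.1. *Let $h:Y\to X$ be $K$-quasiconvex, $a\in X$ and $k,v\in Y$. If $a-h(k)\in\operatorname{int}K$ and $h(v)-a\notin K$, then $h(w)-a\notin K$ for every $w$ in the segment $[k,v]$.*

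*Proof.* Put $e=a-h(k)$ and $s_0=\xi_e(a-h(v))$. By (1), $s_0>0$. Let $s=\max\{s_0-1,0\}$ and $x=h(v)+se$. Since $0\le s<s_0\le s+1$, we have
$$x-h(v)\in K,\qquad x-h(k)=(s+1)e+h(v)-a\in K,\qquad x-a\notin K.$$
Quasiconvexity gives $x-h(w)\in K$. If $h(w)-a$ belonged to $K$, so would $x-a$. ∎

When $K$-quasiconvexity can be tested on the extreme directions of the dual cone, as in [2], Lemma 2.1 can also be deduced from that description. The proof above needs no duality.

DEFINITION 2.1. A cone map $K$ on $T$ satisfies *condition* (A) if, for all convergent nets $p_\alpha\to p$, $a_\alpha\to a$, $b_\alpha\to b$ with $a_\alpha\in K(p_\alpha)$ and $b_\alpha\in W_K(p_\alpha)$,
$$a\in K(p)\quad\text{or}\quad b\in W_K(p).$$

REMARK 2.1. (i) With "and" in place of "or", this would say that both $K$ and $W_K$ have closed graphs. The requirement of (A) holds at $p$ as soon as one of the two maps is closed at $p$.

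(ii) It also holds at $p$ if every nearby cone is comparable with $K(p)$, and in particular if $K$ is nested at $p$. Indeed, along a subnet either $K(p_\alpha)\subset K(p)$ or $W_K(p_\alpha)\subset W_K(p)$.

(iii) Closedness at a point, nestedness at a point and condition (A) are inherited under composition with a continuous map into $T$.

For the rest of this section, $K$ is a cone map on $T$, the map $h:T\times Y\to X$ is continuous, and $h(p,\cdot)$ is $K(p)$-quasiconvex for each $p$. Define
$$P(p)=\{v\in Y:-h(p,v)\in\operatorname{int}K(p)\},\qquad L(p)=\{v\in Y:h(p,v)\notin\overline K(p)\}.\tag{2}$$
By continuity of $h$, each $P(p)$ is open in $Y$ and $L$ has an open graph. For the same reason, $P$ is open at every point at which $W_K$ is closed.

PROPOSITION 2.2. *If $K$ satisfies* (A), *then, for every $p\in T$,*
$$P(p)\subset L(p),\qquad [k,v]\subset L(p)\quad\forall k\in P(p),\ \forall v\in L(p).\tag{3}$$

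*Proof.* Let $k\in P(p)$, and suppose that $k\notin L(p)$. Then there is a net $(p_\alpha,x_\alpha)\to(p,h(p,k))$ with $x_\alpha\in K(p_\alpha)$. Since $-x_\alpha\in W_K(p_\alpha)$, condition (A) gives $h(p,k)\in K(p)$ or $-h(p,k)\in W_K(p)$. Both contradict $k\in P(p)$.

Now let $v\in L(p)$ and $w\in[k,v]$, and suppose that $w\notin L(p)$. Take a net $(p_\alpha,x_\alpha)\to(p,h(p,w))$ with $x_\alpha\in K(p_\alpha)$, and put $a_\alpha=h(p_\alpha,w)-x_\alpha$. Then $a_\alpha\to0$. Since $h(p,v)\notin\overline K(p)$, we eventually have
$$h(p_\alpha,v)-a_\alpha\notin K(p_\alpha),\qquad h(p_\alpha,w)-a_\alpha\in K(p_\alpha).$$
Lemma 2.1 then forces $b_\alpha:=a_\alpha-h(p_\alpha,k)\in W_K(p_\alpha)$. The limit $-h(p,k)$ of $b_\alpha$ is not in $W_K(p)$. Hence (A), applied to $x_\alpha$ and $b_\alpha$, yields $h(p,w)\in K(p)$. This contradicts Lemma 2.1 for $h(p,\cdot)$ and $a=0$. ∎

PROPOSITION 2.3. *If $K$ is nested at $p$, then $\overline K(p)$ is a solid cone and $h(p,\cdot)$ is $\overline K(p)$-quasiconvex.*

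*Proof.* Choose $e\in\operatorname{int}K(p)$ and a symmetric neighborhood $N$ of $0$ with $e+N\subset K(p)$. If $K(q)\supset K(p)$ and $\varepsilon>0$, then
$$K(q)+\varepsilon e+\varepsilon N\subset K(q).\tag{4}$$

Let $a_1,a_2\in\overline K(p)$ and $\varepsilon>0$, and let $U$ be a neighborhood of $p$ on which the cones are comparable. Choose $q_i\in U$ such that $K(q_i)$ meets $a_i+\varepsilon N$. Let $q$ be one of $p,q_1,q_2$ with the largest cone. By (4),
$$q\in U,\qquad K(q)\supset K(p),\qquad a_i+\varepsilon e\in K(q)\quad(i=1,2).\tag{5}$$
As $U$ can be arbitrarily small, $a_1+a_2+2\varepsilon e\in\overline K(p)$. The set $\overline K(p)$ is a closed cone containing $K(p)$, so it is convex and has nonempty interior. It does not contain $-e$. Otherwise (5) with $\varepsilon=1/2$ would give $-e/2\in K(q)$, although $e\in\operatorname{int}K(q)$.

For quasiconvexity, suppose that $a_i=x-h(p,v_i)\in\overline K(p)$ for $i=1,2$, and let $v_0\in[v_1,v_2]$. Take $U$ so small that $h(q,v_j)-h(p,v_j)\in\varepsilon N$ for all $q\in U$ and $j=0,1,2$. For $q$ as in (5), inclusion (4) gives
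$$x+2\varepsilon e-h(q,v_i)\in K(q),\qquad i=1,2.$$
The same holds for $v_0$, by $K(q)$-quasiconvexity. Using (4) again, $x+3\varepsilon e-h(p,v_0)\in K(q)$. Since $U$ can be arbitrarily small, this vector lies in $\overline K(p)$. Letting $\varepsilon\to0$ completes the proof. ∎

When $K$ is closed, $P$ need not be open at every point. The next theorem shows that it is open at most points, provided its values are nonempty. The proof adapts the category arguments of Fort [9] and Namioka [16] and uses no metrizability.

THEOREM 2.1. *Let $T$ be a nonempty compact Hausdorff space. If $K$ has a closed graph and $P(p)\ne\varnothing$ for all $p\in T$, then $P$ is open at every point of a dense $G_\delta$ subset of $T$.*

*Proof.* For $n\ge1$, define
$$G_n(p)=\{k\in Y:2^{-n}h(p,v)-h(p,k)\in K(p)\ \ \forall v\in Y\}.$$
Each $G_n$ has a closed graph. We first show that

(a) $P(p)=\bigcup_nG_n(p)$;

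(b) $G_n(p)$ lies in the interior of $G_{n+1}(p)$ relative to $Y$.

If $k\in G_n(p)$, take $v\in P(p)$. Then
$$-h(p,k)\in K(p)-2^{-n}h(p,v)\subset\operatorname{int}K(p).$$
Conversely, if $k\in P(p)$, then $h(p,k)+K(p)$ is a neighborhood of $0$. The compact set $h(p,Y)$ is bounded, so $2^{-n}h(p,Y)$ lies in this neighborhood for large $n$. This proves (a).

For (b), let $k\in G_n(p)$ and write
$$2^{-n-1}h(p,v)-h(p,k')=\tfrac12\big[2^{-n}h(p,v)-h(p,k)\big]+\big[\tfrac12h(p,k)-h(p,k')\big].$$
The first bracket lies in $K(p)$. The second does not depend on $v$, and by (a) it lies in $\operatorname{int}K(p)$ when $k'=k$. It therefore lies in $K(p)$ for all $k'$ near $k$.

Let $O_n$ be the union of all open sets $U\subset T$ such that
$$G_n(p)\subset G_{n+1}(q),\qquad\forall p,q\in U.\tag{6}$$
We claim that $O_n$ is dense. Otherwise, take a nonempty open set $U_0$ disjoint from $O_n$. Given a nonempty open set $U_{j-1}\subset U_0$, the failure of (6) provides $p_j,q_j\in U_{j-1}$ and $k_j\in G_n(p_j)\setminus G_{n+1}(q_j)$. Since $G_{n+1}$ has a closed graph and $T$ is regular, $q_j$ has an open neighborhood $U_j$ with
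$$\operatorname{cl}U_j\subset U_{j-1},\qquad k_j\notin G_{n+1}(q)\quad\forall q\in U_j.$$
Let $(p_*,k_*)$ be a cluster point of the sequence $(p_j,k_j)$ in the compact space $T\times Y$. Then $p_*$ belongs to every $U_j$, and $k_*\in G_n(p_*)$. By (b), $k_j\in G_{n+1}(p_*)$ for some $j$. This contradicts the choice of $U_j$ and proves the claim.

By Baire's theorem, $\bigcap_nO_n$ is dense. Let $p$ belong to this set and let $k\in P(p)$. By (a) and (b), some $G_n(p)$ is a neighborhood of $k$ in $Y$. Choose an open set $U\ni p$ satisfying (6). Then $U\times G_n(p)$ is contained in the graph of $P$. ∎

## 3. Generalized Quasi-equilibrium Problem

We use the following fixed point theorem.

THEOREM 3.1 (Fan [7], Glicksberg [11]). *An upper semi-continuous map from a nonempty compact convex subset of a locally convex Hausdorff space into itself, with nonempty closed convex values, has a fixed point.*

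Let $D\subset Z$ be nonempty, compact and convex. The constraint maps of (GQEP) are subject to the same assumption as in [4]:

(B) $Q:Y\to2^Y$ is continuous, $V:Y\to2^D$ is upper semi-continuous, and both have nonempty closed convex values.

Put $T=Y\times D$, and write its points as $p=(y,z)$. Under (B), the set
$$M=\{(y,z)\in T:y\in Q(y),\ z\in V(y)\}$$
is compact. Let $\mathcal S$ be the family of maps $S:T\to2^Y$ with a closed graph and nonempty convex values such that $S(y,z)\subset Q(y)$. It contains the map $(y,z)\mapsto Q(y)$.

LEMMA 3.1. *Assume* (B). *Let $L:T\to2^Y$ have an open graph, with $y\notin L(y,z)$ for all $(y,z)\in T$.*

(i) *For $S\in\mathcal S$, the set $\Omega(S)=\{p\in T:S(p)\subset L(p)\}$ is open and does not contain $M$.*

(ii) *Let $\lambda_1,\dots,\lambda_m$ be a continuous partition of unity on $T$. Let $S_j:T\to2^Y$ have closed graphs and convex values, with $S_j(y,z)\subset Q(y)$ and with $S_j(p)\neq\varnothing$ whenever $\lambda_j(p)>0$. Then the map $S(p)=\sum_{\lambda_j(p)>0}\lambda_j(p)S_j(p)$ belongs to $\mathcal S$.*

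*Proof.* (i) The complement of $\Omega(S)$ is the projection of the compact set $\operatorname{Graph}S\setminus\operatorname{Graph}L$. By Theorem 3.1, the map $(y,z)\mapsto S(y,z)\times V(y)$ has a fixed point $p=(y,z)$. Then $p\in M$ and $y\in S(p)\setminus L(p)$, so $p\notin\Omega(S)$.

(ii) The values of $S$ are nonempty convex subsets of $Q(y)$. Its graph is the image of the compact set
$$\{(p,s_1,\dots,s_m)\in T\times Y^m:\text{ for each }j,\ \lambda_j(p)=0\text{ or }s_j\in S_j(p)\}$$
under the continuous map $(p,s_1,\dots,s_m)\mapsto(p,\sum_j\lambda_j(p)s_j)$. ∎

Gluing local closed convex-valued selections is a standard device for convex preferences (see, for example, [12]). Here $L$ need not have convex values, so in the next theorem the gluing is done only once, on a minimal compact set.

THEOREM 3.2. *Assume* (B). *Let $P,L:T\to2^Y$ satisfy the following conditions.*

(i) *$L$ has an open graph, and $y\notin L(y,z)$ for all $(y,z)\in T$;*

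(ii) *the inclusions* (3) *hold for every $p\in M$;*

(iii) *for every nonempty closed set $F\subset M$, the restriction $P|_F$ is open at some point of $F$.*

*Then there is $(\bar y,\bar z)\in M$ with $P(\bar y,\bar z)\cap Q(\bar y)=\varnothing$.*

*Proof.* Call a closed set $F\subset M$ *essential* if it is not contained in $\Omega(S)$ for any $S\in\mathcal S$. Essential sets are nonempty, and $M$ is essential by Lemma 3.1(i). Since the sets $\Omega(S)$ are open, compactness shows that the intersection of a chain of essential sets is essential. By Zorn's lemma there is a minimal essential set $F$.

Let $P|_F$ be open at $\bar p=(\bar y,\bar z)\in F$, and suppose that there is $k\in P(\bar p)\cap Q(\bar y)$. Since $E$ is locally convex and $Q$ is lower semi-continuous, there are a compact convex neighborhood $N$ of $k$ in $Y$ and an open neighborhood $U$ of $\bar p$ in $T$ such that
$$N\subset P(p)\quad\forall p\in U\cap F,\qquad N\cap Q(y)\neq\varnothing\quad\forall(y,z)\in U.$$

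By minimality, $F\setminus U\subset\Omega(S)$ for some $S\in\mathcal S$. The compact set $F\setminus\Omega(S)$ lies in $U$. Hence there is a continuous function $\lambda:T\to[0,1]$ equal to $1$ on this set and to $0$ outside $U$. Define
$$S'(p)=(1-\lambda(p))S(p)+\lambda(p)\,(N\cap Q(y)),$$
omitting any term whose coefficient is zero. By Lemma 3.1(ii), $S'\in\mathcal S$.

Let $p\in F$. If $\lambda(p)<1$, then $S(p)\subset L(p)$. If $\lambda(p)>0$, then $N\subset P(p)$. So (3) gives $S'(p)\subset L(p)$ for every value of $\lambda(p)$. Thus $F\subset\Omega(S')$, which is impossible because $F$ is essential. ∎

REMARK 3.1. Condition (iii) cannot be dropped. Let $Y$ be the set of probability measures on $[0,1]$ with the weak* topology, let $Q\equiv Y$, and let $D$ be a singleton. The maps $L(y)=Y\setminus\{y\}$ and $P(y)=\{\delta_s:y(\{s\})=0\}$ satisfy (i) and (ii), but $P(y)$ is never empty.

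We now prove the main result.

THEOREM 3.3. *Let $E$ and $Z$ be locally convex Hausdorff spaces and $X$ a Hausdorff topological vector space. Let $Y\subset E$ and $D\subset Z$ be nonempty compact convex sets, and let $Q$ and $V$ satisfy* (B). *Let $C$ be a cone map on $X$ and $W=W_C$. Suppose that*

(i) *$f:Y\times D\times Y\to X$ and $g:Y\to X$ are continuous;*

(ii) *$f(y,z,\cdot)$ is $C(g(y))$-quasiconvex for all $y\in Y$ and $z\in D$;*

(iii) *at each $x\in g(Y)$, at least one of the following holds:*

- (a) *$W$ is closed at $x$;*
- (b) *$C$ is closed at $x$;*
- (c) *$C$ is nested at $x$.*

*Then there exist $\bar y\in Q(\bar y)$ and $\bar z\in V(\bar y)$ such that*
$$f(\bar y,\bar z,\bar y)-f(\bar y,\bar z,v)\notin\operatorname{int}C(g(\bar y)),\qquad\forall v\in Q(\bar y).$$

*Proof.* For $p=(y,z)\in T$, put
$$K_0(p)=C(g(y)),\qquad h(p,v)=f(y,z,v)-f(y,z,y).\tag{7}$$
Then $h$ is continuous and $h(p,\cdot)$ is $K_0(p)$-quasiconvex. Moreover, $K_0$ has one of the properties (a)–(c) at each point of $T$.

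We first eliminate case (c). Let $K(p)=\overline{K_0}(p)$ if $K_0$ is nested at $p$, and $K(p)=K_0(p)$ otherwise. By Proposition 2.3, $K$ is a cone map and $h(p,\cdot)$ is $K(p)$-quasiconvex. Since $K_0\subset K\subset\overline{K_0}$, we have $\overline K=\overline{K_0}$. Therefore $K$ is closed wherever $K_0$ is nested or closed. At any other point $p$, the map $W_{K_0}$ is closed and $K(p)=K_0(p)$, so
$$\overline{W_K}(p)\subset\overline{W_{K_0}}(p)=W_{K_0}(p)=W_K(p).$$
Thus $K$ or $W_K$ is closed at each point of $T$. In particular, $K$ satisfies (A).

Define $P$ and $L$ by (2). Since $h((y,z),y)=0$, condition (i) of Theorem 3.2 holds. Condition (ii) of that theorem follows from Proposition 2.2.

Suppose that (GQEP) has no solution. As $K_0\subset K$, it follows that
$$P(y,z)\cap Q(y)\ne\varnothing,\qquad\forall(y,z)\in M.\tag{8}$$
Let $F\subset M$ be nonempty and closed. If $W_K$ is closed at some point of $F$, then $P$, and hence $P|_F$, is open there. Otherwise $K|_F$ has a closed graph. By (8), $P|_F$ has nonempty values, so Theorem 2.1 provides a point at which $P|_F$ is open. Condition (iii) of Theorem 3.2 therefore holds, and that theorem contradicts (8). ∎

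REMARK 3.2. Theorem 3.3 contains [4, Theorem 3.2]. The assumptions there imply both (a) and (b) at every point, and by Proposition 2.1 they force $C$ to be constant. The continuous selection of $\operatorname{int}C$ and the local convexity of $X$ are no longer required.

Alternative (c) involves no regularity of $C$ at all. For instance, let $X$ be normed and let $\ell$ be a linear functional of norm one. The cones $C(x)=\{w:\|w\|\le\theta(x)\ell(w)\}$ satisfy (c) for every function $\theta:X\to(1,\infty)$, measurable or not.

In finite dimensions, condition (A) alone is sufficient. The proof follows the idea of Uspenskij's selection theorem for maps with an open graph and contractible values [19].

THEOREM 3.4. *If $Y$ and $D$ are finite-dimensional, Theorem 3.3 remains true when* (iii) *is replaced by the assumption that $C$ satisfies* (A).

*Proof.* Define $P$ and $L$ by (2), with $h$ and $K=K_0$ given by (7). Proposition 2.2 gives (3). Suppose that there is no solution, so that (8) holds. For each $p=(y,z)\in M$, choose a compact convex set $N_p\subset P(p)$ that is a neighborhood in $Y$ of a point of $Q(y)$. Regard $T$ as a subset of $\mathbb R^n$ and put $m=2^n$.

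We construct finite families $\mathcal B_1,\dots,\mathcal B_m$ of pairs $(B,N)$, with $B\subset T$ closed and $N\subset Y$ compact and convex, such that:

(α) in each family, the interiors of the sets $B$ relative to $T$ cover $M$;

(β) $N\cap Q(y)\ne\varnothing$ whenever $(y,z)\in B$;

(γ) if $(B_1,N_1),\dots,(B_r,N_r)$ come from distinct families and $q\in\bigcap_iB_i$, then $\operatorname{conv}\bigcup_iN_i\subset L(q)$.

Suppose that the families preceding $\mathcal B_j$ have been constructed, and let $p\in M$. Consider any choice, possibly empty, of pairs $(B_i,N_i)$ from distinct earlier families with $p\in B_i$ for all $i$. By (γ) and (3), the compact set $\operatorname{conv}(N_p\cup\bigcup_iN_i)$ lies in $L(p)$. There are finitely many such sets, and $L$ has an open graph. Hence they all lie in $L(q)$ for every $q$ in some closed neighborhood $B_p$ of $p$.

Shrink $B_p$ so that $(B_p,N_p)$ satisfies (β) and $B_p$ misses every earlier set $B$ that does not contain $p$. Let $\mathcal B_j$ consist of finitely many pairs $(B_p,N_p)$ for which (α) holds. Property (γ) is preserved, because every earlier set that meets $B_p$ contains $p$.

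By (α) and compactness, there is $\rho>0$ such that, for each $j$ and each cube $I$ of side $\rho$ meeting $M$, the set $I\cap T$ lies in some $B$ from $\mathcal B_j$. Enumerate $\{0,\frac12\}^n$ as $\theta_1,\dots,\theta_m$. Let the $j$th grid consist of the disjoint open cubes $\rho(\theta_j+\nu+(0,1)^n)$, $\nu\in\mathbb Z^n$. These $m$ grids cover $\mathbb R^n$.

For each cube $I$ of the $j$th grid that meets $M$, choose $(B,N)\in\mathcal B_j$ with $I\cap T\subset B$, and assign to $I\cap T$ the map $(y,z)\mapsto N\cap Q(y)$. Assign the map $(y,z)\mapsto Q(y)$ to $T\setminus M$. A partition of unity subordinate to this finite open cover of $T$ gives a map $S\in\mathcal S$, by (β) and Lemma 3.1(ii). The cubes containing a given point of $M$ belong to distinct grids, so (γ) gives $M\subset\Omega(S)$. This contradicts Lemma 3.1(i). ∎

REMARK 3.3. Condition (A) is strictly weaker than requiring one of (a)–(c) at every point. Let $C$ equal a fixed cone except along a sequence of distinct points tending to $x$. On this sequence, let it cycle through one strictly smaller cone and two incomparable larger cones. Then (A) holds by Remark 2.1(ii), while (a), (b) and (c) all fail at $x$.

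In the following examples $Q\equiv Y$, the set $D$ is a singleton, and $z$ is suppressed. The first shows that Theorem 3.3 cannot be obtained by the scalarization used in [4].

EXAMPLE 3.1. Let $Y=[0,1]$, $X=\mathbb R^2$, $g(y)=(y,0)$ and $f(y,v)=(-v,v)$. Put $C(0)=\{w:w_1\ge0\}$ and $C(x)=\mathbb R^2_+$ for $x\ne0$. Then $C$ has a closed graph, so Theorem 3.3 applies. The solution set is $(0,1]$, which is not closed.

For any selection $e$ of $\operatorname{int}C$, consider the scalarized function
$$v\mapsto\min\{s:se(g(y))-f(y,v)\in C(g(y))\}.$$
Its unique minimizer is $0$ when $y>0$ and $1$ when $y=0$. The minimizer map of [4] therefore has no fixed point.

EXAMPLE 3.2. Let $Y=[-1,1]$, $X=\mathbb R^2$, $g(y)=(y,0)$ and $f(y,v)=(v,0)$. Put $C(x)=\{w:w_2\ge w_1\}$ if $x_1\le0$, and $C(x)=\{w:w_2\ge-w_1\}$ if $x_1>0$. All assumptions of Theorem 3.3 hold, except (iii) at the single point $g(0)$. There is no solution: the required relation fails for $v=1$ when $y\le0$, and for $v=-1$ when $y>0$.

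Suppose that all the cones lie in one half-space and that each $f(y,\cdot)$ is $C(g(y))$-convex. Then one can replace every cone by that half-space, and no continuity of $C$ is needed. The next example shows that the corresponding existence statement is false for quasiconvex maps.

EXAMPLE 3.3. Let $Y=[-1,1]^2$, $X=\mathbb R^4$, $g(y)=(y_1,y_2,0,0)$ and $\varphi(w)=w_1+w_2+w_3$. Define
$$C(x)=\begin{cases}K_1=\{w:\varphi(w)\ge0\},&x_1\le0,\\ K_2=\{w:0\le w_4\le\varphi(w)\},&x_1>0,\ x_2\le0,\\ K_3=\{w:w_1,w_2,w_3\ge0\},&x_1>0,\ x_2>0.\end{cases}$$
All three cones lie in $K_1$ and contain $(1,1,1,1)$ in their interior.

Write $s^\pm=\max\{\pm s,0\}$. For $y,v\in Y$, put
$$(a,b)=v-y,\qquad t=y_1^+,\qquad r=\min\{y_1^+,y_2^+\},$$
$$m=a-b,\qquad n=3a-b-t,\qquad\sigma=r(a+b).$$
Let $f(y,v)$ have the components
$$\begin{aligned}
f_1&=\max\big\{\max\{2m,-m\}+(b-3a-t)^+-r,\ \sigma\big\},\\
f_2&=-\min\big\{3(m-\sigma)^+,\ \max\{n,r\}\big\},\\
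f_3&=-\min\big\{3(-m-\sigma)^+,\ \max\{-n,r\}\big\},\\
f_4&=\max\big\{-t,\ \min\{3a-b,t\}\big\}.
\end{aligned}$$
Then $f$ is continuous and $f(y,y)=0$. As a function of $v$, $f_1$ is convex. The other components are quasiconvex, since their sublevel sets are intersections of half-planes.

Considering $m\ge0$ and $m<0$ separately gives the identity
$$(n-3m)^+-n^+=3m^--\min\{3m^+,n^+\}-\min\{3m^-,n^-\}.$$
We also have $n-3m=2b-t$, $\max\{2m,-m\}=2m+3m^-$ and $f_4=3a-b-n^++(b-3a-t)^+$. Consequently,
$$\varphi(f)-f_4=\max\{b-a-t,\,-a-b\}\qquad\text{whenever }r=0.\tag{9}$$
There are three cases. In each, $s>0$ is sufficiently small.

- If $y_1\le0$, then $t=r=0$ and $f_4=0$. By (9), $\varphi(f)=|b|-a$, which is convex in $v$ and negative at $v=y+(s,0)$.
- If $y_1>0\ge y_2$, then $t>0=r$. By (9), both $f_4$ and $\varphi(f)-f_4$ are quasiconvex in $v$. Both are negative at $v=y+(0,s)$.
- If $y_1,y_2>0$, then $t,r>0$. The quasiconvex functions $f_1,f_2,f_3$ are all negative at $v=y-(s,s)$.

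In every case $f(y,\cdot)$ is $C(g(y))$-quasiconvex, and the indicated point $v\in Y$ satisfies $f(y,y)-f(y,v)\in\operatorname{int}C(g(y))$. Hence (GQEP) has no solution.

We close with an application to vector quasi-variational inequalities with a moving cone.

COROLLARY 3.1. *Let $Y,D,Q,V,g$ and $C$ be as in Theorem 3.3 or Theorem 3.4. For each $(y,z)\in Y\times D$, let $\Phi(y,z):E\to X$ be linear, and suppose that $(y,z,v)\mapsto\langle\Phi(y,z),v\rangle$ is continuous on $Y\times D\times Y$. Then there exist $\bar y\in Q(\bar y)$ and $\bar z\in V(\bar y)$ such that*
$$\langle\Phi(\bar y,\bar z),v-\bar y\rangle\notin-\operatorname{int}C(g(\bar y)),\qquad\forall v\in Q(\bar y).$$

*Proof.* The map $f(y,z,v)=\langle\Phi(y,z),v\rangle$ is linear in $v$, hence quasiconvex with respect to every solid cone. Apply the corresponding theorem. ∎

## 4. Conclusions

Under the compactness, convexity and continuity assumptions of [4] on the objective and the constraints, (GQEP) is solvable whenever, at each point of $g(Y)$, the map $W$ is closed, the map $C$ is closed, or the nearby cones are nested. No continuous selection of interior points is needed. For finite-dimensional $Y$ and $D$, the weaker condition (A) suffices. We have not determined whether (A) alone suffices in infinite dimensions. Remark 3.1 shows that a proof would have to use more than the open graph of $L$ and the inclusions (3).
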